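# Memoryless feedback for all constant input delays: Local stabilization of plants whose linearization is stabilizable and not exponentially unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $C^2$ plant with stabilizable linearization, in which each input has its own unknown constant delay, with no upper bound. We prove that a single memoryless, time-invariant, locally Lipschitz state feedback can make the equilibrium locally asymptotically stable for all delays if and only if the linearization has no eigenvalue with positive real part. Undamped oscillatory modes are therefore admissible, with arbitrary Jordan blocks and resonances. The feedback we construct is of class $C^1$. In a weighted homogeneous norm, small solutions obey the estimate typical of homogeneous systems of positive degree, and only the size of the attraction region depends on the delays. For linear plants under the same conditions, a time-dependent rescaling of the feedback gives global stability, still without memory. The construction uses the exact linearization and is an existence result rather than a practical design.

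## I. Introduction

A homogeneous system of positive degree moves slowly near its equilibrium, so a fixed delay has little effect there. For this reason, asymptotic stability of the delay-free system implies local asymptotic stability for every delay, for both standard and weighted dilations [1], [2], [3]. Portilla, Alexandrova and Mondié [4] obtained explicit estimates of the attraction region and of the solutions in the weighted case, and pointed to design as an application.

The corresponding design question is: *which plants can be stabilized for all input delays by one memoryless feedback?* Homogeneous feedback settles the case of chains of integrators, see [2], [5]. An undamped oscillator is different. It is not slow at any amplitude, and a delay of half a period turns damping into excitation.

Middleton and Miller [6] proved that a nonzero imaginary pole of a single-input single-output plant bounds the delay margin of all linear time-invariant controllers. Truncated predictors [7] are memoryless and admit such poles, but their gain depends on the delay. Periodic [8] and adaptive [9] controllers cope with an unknown delay by using memory and an upper bound on it. The closest work is that of Zhou and Zhang [10]. They stabilize linear plants with only zero eigenvalues by memoryless time-varying feedback, with no known bound on the time-varying delays. They remark that this might be the largest class for which memoryless feedback suffices.

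We show that for constant delays the class is larger, and we determine it for Lipschitz feedback. Given a stabilizable linearization, the only obstruction to local stabilization is an eigenvalue in the open right half-plane (Theorem 2). The closed loop satisfies an estimate of the form found in [4], with an arbitrarily small degree (Theorem 1). For linear plants, memoryless time-varying feedback makes the result global (Theorem 3).

The idea is to let the plant carry the information that the controller cannot store. The feedback emits small, fast pulses whose widths encode the current state. After the delay, they shift a rapidly varying function $\psi$ of the homogeneous norm. Another part of the feedback is matched to these shifts. On average, it acts as a term $\operatorname{Re}(\Gamma e^{\mathrm i\psi})$ whose gain $\Gamma$ depends on both the present and the delayed state. We choose $\Gamma$ so that its second-order average decreases the norm for every delay.

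Several ingredients are borrowed. The implicit homogeneous norm follows [11]. Placing a Lyapunov function in the phase of an oscillating control is the idea of Scheinker and Krstić [12]. Pulse-width modulation and matched filtering come from communications.

Section II introduces the coordinates and two averaging lemmas. Section III defines the feedback, and Section IV estimates the phase $\psi$. Section V contains the main theorems, and Section VI treats the harmonic oscillator.

**Notation:** The Euclidean norm is $|\cdot|$, and $e_l$ is the $l$-th coordinate vector. A trigonometric polynomial is a finite sum $f(t)=\sum f_\nu e^{\mathrm i\nu t}$ with real frequencies $\nu$, and $\langle f\rangle=f_0$ is its mean. The positive constants $c$, $C$, and those in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on the plant and on fixed design constants, never on the delays, the solution or the small parameter $\eta$.

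## II. Preliminaries

Consider the plant
$$\dot x(t)=F(x(t),v(t)),\qquad v_l(t)=u_l(t-h_l),\quad l=1,\dots,m,\tag{1}$$
where $x\in\mathbb R^n$ and the delays $h_l\ge0$ are constant. Put $h=\max_l h_l$. A memoryless feedback is $u(t)=k(x(t))$, $t\ge-h$. The initial function $\varphi\in C([-h,0],\mathbb R^n)$ is arbitrary, and $x_t$ denotes the segment of the solution on $[t-h,t]$.

**Assumption 1.** The function $F$ is of class $C^2$ near the origin, $F(0,0)=0$, and the pair $A=\partial_xF(0,0)$, $B=\partial_vF(0,0)$ is stabilizable.

**Assumption 2.** The matrix $A$ has no eigenvalue with positive real part.

Both assumptions are in force up to the end of Section V-A. If $A$ is Hurwitz, then $k=0$ suffices, so we suppose that it is not.

### A. Homogeneous Coordinates

In suitable linear coordinates $x=(y,w)$,
$$\dot y=(S+N)y+B_yv+F_y,\qquad \dot w=A_ww+B_wv+F_w,$$
where $|F_y|+|F_w|\le C(|x|+|v|)^2$ and $w^TA_ww\le-c_w|w|^2$ with $c_w>0$. Here $S+N$ is the real Jordan form for the eigenvalues on the imaginary axis. Thus $S^T=-S$, $SN=NS$, and $N$ maps position $j$ of each Jordan chain to position $j+1$, or to zero at the end of the chain.

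Let $G$ be the diagonal matrix of the positions $j\in\{0,\dots,d\}$. Then $GS=SG$ and $GN-NG=N$. Let $I_0$ be the orthogonal projector onto $\ker G$, and put $B_0=I_0B_y$. The pair $(S+N,B_y)$ is controllable and $I_0(S+N)=SI_0$. Hence the columns of $S^jB_0$, $j\ge0$, span $\ker G$.

The pair $(N,I_0)$ is controllable, so the Riccati equation
$$N^TP+PN-PI_0P+I=0\tag{2}$$
has a unique positive definite solution. By uniqueness, $P$ commutes with the orthogonal matrices $e^{St}$. These therefore preserve $\Sigma=\{z:z^TPz=1\}$. A function on $\Sigma$ is called *invariant* if it is constant along each curve $e^{St}z$.

Put $D=I-\mu G$. Choose $\mu_0\in(0,1/(2d+2)]$ such that $z^TPDz\ge1/2$ on $\Sigma$ whenever $0<\mu\le\mu_0$, and fix such a $\mu$. Every $y\neq0$ has a unique representation
$$y=\rho^Dz,\qquad \rho>0,\quad z\in\Sigma,$$
and $\rho$, $z$ depend smoothly on $y$. Set $\rho=0$ for $y=0$, and define the homogeneous norms
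$$\|x\|_\mu=\max\{\rho,|w|\},\qquad \|\varphi\|_{\mathscr H}=\max_{\tau\in[-h,0]}\|\varphi(\tau)\|_\mu .$$
The weights lie in $[1-\mu d,1]$, so
$$c\|x\|_\mu\le|x|\le C\|x\|_\mu^{1-\mu d}\quad\text{if }\|x\|_\mu\le1.\tag{3}$$

Introduce
$$a(z)=\frac{z^TPNz}{z^TPDz},\qquad b(z)=\frac{B_0^TPz}{z^TPDz}\in\mathbb R^m .$$
For $0<\rho\le1$ we have $\rho^{-D}N\rho^D=\rho^\mu N$ and $\rho^{-D}B_y=\rho^{-1}(B_0+O(\rho^\mu))$. Differentiating $z=\rho^{-D}y$ and using $z^TP\dot z=0$ gives
$$\frac{\dot\rho}{\rho}=\rho^\mu a(z)+\frac{b(z)^Tv+O(\rho^\mu|v|+|F_y|)}{\rho},\qquad
\dot z=Sz+O\Big(\rho^\mu+\frac{|v|+|F_y|}{\rho}\Big).\tag{4}$$

Let $\Omega$ be the set of $\omega>0$ such that $\mathrm i\omega$ is an eigenvalue of $S$. The functions $a$ and $z^TPDz$ are invariant, and
$$b_l(e^{St}z)=b_l^0(z)+2\operatorname{Re}\sum_{\omega\in\Omega}b_l^\omega(z)e^{\mathrm i\omega t}.$$
The coefficients are smooth, $b^0$ is invariant, and $b_l^\omega(e^{St}z)=e^{\mathrm i\omega t}b_l^\omega(z)$.

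Number the pairs $(l,\omega)$ by $\alpha=1,\dots,J$, allowing $J=0$. For $\alpha=(l,\omega)$, write $\zeta_\alpha=b_l^\omega$ and $\omega_\alpha=\omega$. Objects attached to the input $l$ also receive the index $\alpha$, so that $b_\alpha=b_l$, $h_\alpha=h_l$ and $e_\alpha=e_l$.

**Lemma 1.** *There is $c_0>0$ such that, whenever $a(z)\ge0$ and $b^0(z)=0$, we have $|\zeta_\alpha(z)|>c_0$ for some $\alpha$.*

*Proof.* Suppose that $b^0(z)$ and all $\zeta_\alpha(z)$ vanish. Then $B_0^Te^{St}Pz\equiv0$, so $I_0Pz=0$. Equation (2) gives $2z^TPNz=-|z|^2$, that is, $a(z)<0$. The claim follows by compactness. ∎

### B. Averaging

We use the Turán–Nazarov inequality [13]. If $f$ is a trigonometric polynomial with at most $n$ terms, $I$ is an interval, and $Z\subset I$ has positive measure, then
$$\sup_I|f|\le\big(C|I|/|Z|\big)^{n-1}\sup_Z|f|$$
with an absolute constant $C$.

**Lemma 2.** *Let $\xi(t)=\xi_0+2\operatorname{Re}\sum_{\omega\in\Omega}\xi_\omega e^{\mathrm i\omega t}$ be real, with $\max_{\omega\in\Omega}|\xi_\omega|$ between two fixed positive constants. Let $\Phi(s,t)$ be continuous, $1$-periodic in $s$, bounded by $\Phi_0$, and Lipschitz in $t$ with constant $\Phi_0$. Put $\kappa=1/(8n)$. Then, for $M\ge1$ and every interval $I$ of length at most one,*
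$$\Big|\int_I\Big(\Phi(M\xi(t),t)-\int_0^1\Phi(s,t)\,ds\Big)dt\Big|\le C\Phi_0M^{-\kappa}.$$

*Proof.* We may assume that $\Phi$ has zero mean in $s$. Then $\Psi(s,t)=\int_0^s\Phi(s',t)\,ds'$ is periodic in $s$, and almost everywhere
$$\dot\xi\,\Phi(M\xi,t)=M^{-1}\tfrac{d}{dt}\Psi(M\xi(t),t)+O(\Phi_0/M).$$
Put $\epsilon=M^{-1/4}$ and split the integrand using
$$1=\frac{\dot\xi^2}{\dot\xi^2+\epsilon^2}+\frac{\epsilon^2}{\dot\xi^2+\epsilon^2}.$$
The function $\dot\xi/(\dot\xi^2+\epsilon^2)$ and its derivative are $O(\epsilon^{-2})$. Integration by parts therefore bounds the first part by $C\Phi_0M^{-1/2}$.

The second part is at most $\Phi_0(\epsilon+|Z|)$, where $Z=\{t\in I:|\dot\xi|\le\epsilon^{1/2}\}$. By equivalence of norms in finite dimension, $\sup|\dot\xi|\ge c$ on every unit interval. Since $\dot\xi$ has at most $n$ terms, the Turán–Nazarov inequality gives $|Z|\le C\epsilon^{1/(2n)}=CM^{-\kappa}$. ∎

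For a trigonometric polynomial $g$ with positive frequencies, define
$$Q(g,\tau)=\sum_\nu|g_\nu|^2\,\frac{\cos\nu\tau}{\nu}.$$

**Lemma 3.** *Let $g_1,\dots,g_J$ and $a_1$ be trigonometric polynomials with bounded coefficients and frequencies in fixed finite sets. Suppose that $a_1$ is real and that the sets for the $g_\alpha$ are positive and pairwise disjoint. Let $0<\eta\le1$. Let $\vartheta$ be real and absolutely continuous on $[t_0,T]$, with $\dot\vartheta=O(\eta)$ and*
$$\dot\vartheta(t)=\eta\operatorname{Re}\sum_\alpha g_\alpha(t-h_\alpha)e^{\mathrm i\vartheta(t-h_\alpha)}+\eta^2a_1(t)+O(\eta^3),\qquad t\ge t_0+h.$$
*Then*
$$\vartheta(t)-\vartheta(t_0)=\eta^2\Big(\langle a_1\rangle-\frac12\sum_\alpha Q(g_\alpha,h_\alpha)\Big)(t-t_0)+O\big((1+h)(\eta+\eta^3(t-t_0))\big).$$

*Proof.* The claim is immediate for $t\le t_0+h$. Otherwise, integrate the equation. The last two terms contribute $\eta^2\langle a_1\rangle(t-t_0)$, within the stated error.

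Let $g=\sum g_\alpha$, and let $\mathcal G$ be its primitive with zero mean. Shifting the limits of integration costs $O(h\eta)$. It remains to evaluate
$$\eta\operatorname{Re}\int_{t_0+h}^tg\,e^{\mathrm i\vartheta}ds=O(\eta)-\eta\int_{t_0+h}^t\operatorname{Re}\big(\mathrm i\mathcal Ge^{\mathrm i\vartheta}\big)\dot\vartheta\,ds .$$
Put $\tilde g(s)=\sum g_\alpha(s-h_\alpha)$. Since $\vartheta(s-h_\alpha)=\vartheta(s)+O(h\eta)$, we have $\dot\vartheta=\eta\operatorname{Re}(\tilde ge^{\mathrm i\vartheta})+O((1+h)\eta^2)$. Within the stated error, the expression above becomes
$$-\frac{\eta^2}{2}\operatorname{Re}\int_{t_0+h}^t\big(\mathrm i\mathcal G\,\overline{\tilde g}+\mathrm i\mathcal G\,\tilde g\,e^{2\mathrm i\vartheta}\big)ds .$$
The frequency sets are disjoint, so $\operatorname{Re}\langle\mathrm i\mathcal G\overline{\tilde g}\rangle=\sum Q(g_\alpha,h_\alpha)$. The product $\mathcal G\tilde g$ has only positive frequencies. One more integration by parts shows that the second summand integrates to $O(1+\eta(t-t_0))$. ∎

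## III. The Feedback Construction

### A. A Gain Depending on the Delayed State

We first design a gain $\Gamma_\alpha(z,z')$ as if the value $z'$ of $z$ at time $t-h_\alpha$ were available.

Take a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes exactly on $[0,c_0]$. Put $\chi_\alpha=\chi(|\zeta_\alpha|)$, which is invariant, and $\theta_\alpha=\arg\zeta_\alpha$. For $\delta>0$ and positive integers $n_\alpha$, set $\nu_\alpha=n_\alpha\omega_\alpha$ and
$$\hat b_l(z,z')=b_l^0(z)+2\operatorname{Re}\sum_{\omega\in\Omega}\frac{b_l^\omega(z)^2\,\overline{b_l^\omega(z')}}{|b_l^\omega(z)|^2+\delta^2},$$
$$\Gamma_\alpha(z,z')=\chi_\alpha(z)\chi_\alpha(z')\,\hat b_\alpha(z,z')\sum_{j=1}^4\sqrt{(5-j)j\nu_\alpha}\,\Big(e^{\mathrm ijn_\alpha\theta_\alpha(z)}+e^{\mathrm ijn_\alpha\theta_\alpha(z')}\Big).\tag{5}$$
Along a free motion $z(t)=e^{St}z_0$, define
$$g_\alpha(t)=b_\alpha(z(t+h_\alpha))\,\Gamma_\alpha\big(z(t),z(t-h_\alpha)\big).\tag{6}$$

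**Lemma 4.** *One can choose $\delta$, the $n_\alpha$ and $c_1>0$ so that the following holds for all $z_0\in\Sigma$ and all delays. The frequencies of the $g_\alpha$ lie in fixed, pairwise disjoint, finite sets of positive numbers, and*
$$Q(g_\alpha,h_\alpha)\ge c_1\chi_\alpha(z_0)^4 .$$

*Proof.* Assume $\chi_\alpha(z_0)\neq0$, since otherwise $g_\alpha=0$. Put
$$f(t)=b_\alpha(z(t))\,\hat b_\alpha(z(t),z(t)).$$
The definition of $\hat b_\alpha$ gives $\hat b_\alpha(z(t),z(t-\tau))=\hat b_\alpha(z(t+\tau),z(t+\tau))$. With $\phi=\nu_\alpha h_\alpha$, we obtain
$$g_\alpha(t)=\chi_\alpha^2f(t+h_\alpha)\sum_{j=1}^4\sqrt{(5-j)j\nu_\alpha}\;e^{\mathrm ijn_\alpha\theta_\alpha(z_0)}(1+e^{-\mathrm ij\phi})\,e^{\mathrm ij\nu_\alpha t}.$$

The frequencies $\omega'$ of $f$ lie in a fixed finite set and satisfy $|\omega'|\le2\max\Omega$. Require $\nu_1>4\max\Omega$ and $\nu_{\alpha+1}\ge5\nu_\alpha$. Then the numbers $j\nu_\alpha+\omega'$ are all positive and distinct. Consequently,
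$$Q(g_\alpha,h_\alpha)=\chi_\alpha^4\sum_{j=1}^4(5-j)(2+2\cos j\phi)\sum_{\omega'}|f_{\omega'}|^2\frac{j\nu_\alpha}{j\nu_\alpha+\omega'}\cos(j\phi+\omega'h_\alpha).\tag{7}$$
Since $f$ is real, $|f_{\omega'}|=|f_{-\omega'}|$. Hence
$$Q(g_\alpha,h_\alpha)=\chi_\alpha^4\Big(\Xi(\phi)\,\langle f(t)f(t-h_\alpha)\rangle+O(1/\nu_\alpha)\Big),$$
where
$$\Xi(\phi)=\sum_{j=1}^4(5-j)(1+2\cos j\phi+\cos2j\phi).$$
Nonnegativity of the Fejér kernel gives $\sum_{j=1}^4(5-j)\cos j\phi\ge-5/2$ for every $\phi$. Thus $\Xi\ge10-5-5/2=5/2$.

It remains to bound the mean from below. The polynomials $b_\alpha(z(t))$ and $b_\alpha(z(t-h_\alpha))$ have bounded coefficients, one of which has modulus at least $c_0$. A product of nonzero trigonometric polynomials is nonzero. By compactness, the mean square of their product is at least some $c>0$. Also, $f=b_\alpha^2+O(\delta)$ uniformly. We conclude by taking $\delta$ small and then $\nu_1$ large. ∎

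By Lemma 1, the nonnegative function $|b^0|^2+\frac12 4^{-J}c_1\sum\chi_\alpha^4$ is positive wherever $a\ge0$. By compactness, we can fix $\gamma,c_2>0$ such that
$$a-\gamma\Big(|b^0|^2+\tfrac12\,4^{-J}c_1\sum_\alpha\chi_\alpha^4\Big)\le-2c_2\quad\text{on }\Sigma.\tag{8}$$

### B. Probes and Receivers

The gain (5) is a finite sum of products of a function of $z$ and a function $\chi_\alpha(z')f(z')$. Each such $f$ is bounded, and smooth where $\zeta_\alpha\neq0$. We have
$$f=\frac12\sum_{j=0}^3\mathrm i^j\big(\sup|f|+\operatorname{Re}(\mathrm i^{-j}f)\big),$$
where the four brackets are nonnegative and have a constant sum. After rescaling the factors by a constant, we obtain
$$\Gamma_\alpha(z,z')=\sum_{q\in\mathcal Q_\alpha}f_q(z)p_q(z'),\qquad p_q\ge0,\qquad\sum_{q\in\mathcal Q_\alpha}p_q=\frac{\chi_\alpha}{4|\mathcal Q_\alpha|}.\tag{9}$$
Here the $\mathcal Q_\alpha$ are disjoint finite sets of positive integers. The functions $f_q$, $p_q$ are smooth and vanish wherever $\chi_\alpha$ does.

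Assign the numbers $j/(2|\mathcal Q_\alpha|)$, $0\le j<|\mathcal Q_\alpha|$, one to each $q\in\mathcal Q_\alpha$, and call them $s_q$. Put $\ell=1+4\bar\zeta/c_0$, where $\bar\zeta$ is an upper bound for all $|\zeta_\alpha|$ on $\Sigma$.

Let $\Theta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $L\ge1$, the function $H_L(s)=\Theta(L\sin2\pi s)$ is a smoothed square wave. Define
$$W_\alpha(s,z)=\sum_{q\in\mathcal Q_\alpha}\ell^q\big[H_L(s-s_q)-H_L(s-s_q-p_q(z))\big].$$
This function is $1$-periodic in $s$ and has zero mean. Outside a subset of $[0,1)$ of measure $O(1/L)$, it equals

- $\ell^q$ on $[s_q,s_q+p_q)$;
- $-\ell^q$ on $[s_q+\frac12,s_q+\frac12+p_q)$;
- zero on the rest of $[0,1)$.

These intervals are disjoint. The remaining set has measure $\iota_\alpha=1-2\sum_{q\in\mathcal Q_\alpha}p_q\in[\frac12,1]$, which is invariant by (9).

Given parameters $M_\alpha\ge1$, the *probe* and the *receiver* are
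$$\Pi_\alpha(z)=L\,W_\alpha\big(M_\alpha\operatorname{Re}\zeta_\alpha(z),z\big),\qquad K_\alpha(z)=\sum_{q\in\mathcal Q_\alpha}f_q(z)\,e^{-\mathrm iL\ell^qb_\alpha(z)}.$$

### C. The Feedback

All large parameters are negative powers of one small parameter $\eta\in(0,1]$:
$$L=\eta^{-3/\kappa},\qquad M_0=1,\qquad M_\alpha=(L^2M_{\alpha-1}\eta^{-3})^{1/\kappa},$$
$$Y=L^3M_J^2,\qquad T=Y\eta^{-3},\qquad\lambda=Y^3\eta^{-6}.$$
Define
$$U(z,\eta,\psi)=\sum_\alpha e_\alpha\Big[\nabla\Pi_\alpha(z)\cdot Sz+\sqrt\gamma\,\eta\operatorname{Re}\big(K_\alpha(z)e^{\mathrm i\psi}\big)\Big]-\gamma\eta^2b^0(z).$$
Each application of $\partial_z$ or $\eta\partial_\eta$ to $\Pi_\alpha$ or $K_\alpha$ costs at most a factor $CLM_J$. Hence
$$|U|+|\partial_zU|+|\eta\,\partial_\eta U|\le CY,\qquad|\partial_\psi U|\le C\eta.\tag{10}$$

Write $\lambda=\eta^{-E}$ and put $\sigma=\mu/(E+2)$. We now tie $\eta$ and $\psi$ to the state by
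$$\eta=\rho^\sigma,\qquad\psi=-\frac{\lambda}{\sigma E}.$$
These choices give
$$\rho^\mu=\frac{\eta^2}{\lambda},\qquad\frac{d\psi}{d\rho}=\frac\lambda\rho,\qquad\frac{Y^2T}{\lambda}=\eta^3,\qquad\frac Y\lambda=\eta\rho^\mu T,\qquad\rho^\mu T\le\eta.\tag{11}$$
For $\|x\|_\mu\le1$, the feedback is
$$k(x)=\frac{\rho}{\lambda}\,U(z,\eta,\psi)\quad\text{if }y\neq0,\qquad k(x)=0\quad\text{if }y=0.\tag{12}$$
We extend it to $\mathbb R^n$ by multiplying it by a smooth cutoff, equal to one for $\|x\|_\mu\le1/2$ and supported in $\|x\|_\mu<1$. The construction uses only $A$, $B$ and $\mu$.

**Lemma 5.** *The feedback (12) is of class $C^1$.*

*Proof.* It is smooth for $y\neq0$. For $0<\rho\le1$ we have $|\nabla\rho|\le C$ and $|\nabla z|\le C/\rho$. By (10) and (11), $|\nabla k|\le C(Y/\lambda+\eta)$ and $|k|\le C\rho Y/\lambda$. Thus $\nabla k\to0$ and $k=o(|y|)$ as $y\to0$. ∎

## IV. Estimates for the Phase

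In this section $\eta$ is a constant and $z(t)=e^{St}z_0$ is a free motion. We write $b_\alpha(t)$, $\Pi_\alpha(t)$ and $K_\alpha(t)$ for the values at $z(t)$. The shift of the phase caused by the probes is
$$X(t)=\sum_\beta b_\beta(t)\,\Pi_\beta(t-h_\beta).$$

Call a function *negligible* if its integral over every interval of length at most one is $O(\eta^3)$. On an interval of length at least one, a negligible function can be written as
$$\dot r+O(\eta^3),\qquad r=O(\eta^3).\tag{13}$$
To see this, cut the interval into pieces with lengths in $[1/2,1]$ and subtract the mean on each piece.

The next lemma shows that the receivers recover the gains $\Gamma_\alpha$, although they use only the present state.

**Lemma 6.** *The functions $\dot b_\alpha(t)\Pi_\alpha(t-h_\alpha)$ are negligible. If a function $f$ and its Lipschitz constant are $O(1)$, then*
$$f(t)\Big[K_\alpha(t)e^{\mathrm iX(t)}-\varpi_\alpha\Gamma_\alpha\big(z(t),z(t-h_\alpha)\big)\Big]$$
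*is negligible too, where $\varpi_\alpha=\prod_{\beta\ne\alpha}\iota_\beta(z_0)\in[2^{-J},1]$.*

*Proof.* If $\chi_\beta(z_0)=0$, then $\Pi_\beta$, $K_\beta$ and $\Gamma_\beta$ vanish along the motion, and $\iota_\beta=1$. We discard such indices. For the others, Lemma 2 applies to $\xi_\beta(t)=\operatorname{Re}\zeta_\beta(z(t-h_\beta))$.

For the first claim, take $\Phi(s,t)=L\dot b_\alpha(t)W_\alpha(s,z(t-h_\alpha))$. Its mean in $s$ is zero, $\Phi_0=CL^2$, and $L^2M_\alpha^{-\kappa}\le\eta^3$.

For the second claim, note that $e^{\mathrm iX(t)}$ is the product of the factors
$$\exp\big(\mathrm iLb_\beta(t)W_\beta(s,z(t-h_\beta))\big),\qquad s=M_\beta\xi_\beta(t).$$
In $fK_\alpha e^{\mathrm iX}$, replace these factors by their means in $s$, one at a time, in decreasing order of $\beta$. At step $\beta$, with $s$ fixed, the whole product is bounded and has Lipschitz constant at most $CL^2M_{\beta-1}$ in $t$. Since $L^2M_{\beta-1}M_\beta^{-\kappa}=\eta^3$, each replacement makes a negligible error by Lemma 2.

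The mean of the factor with index $\beta$ is
$$\iota_\beta+\sum_{q\in\mathcal Q_\beta}p_q(z(t-h_\beta))\Big(e^{\mathrm iL\ell^qb_\beta(t)}+e^{-\mathrm iL\ell^qb_\beta(t)}\Big)+O(1/L).$$
The last term is $O(\eta^3)$ and may be dropped. Multiply out the product with $fK_\alpha$. We obtain a bounded number of terms. Each is an amplitude, whose size and Lipschitz constant are $O(1)$, times $e^{\mathrm iL\xi(t)}$, where
$$\xi(t)=\sum_\beta\sum_{q\in\mathcal Q_\beta}j_q\ell^qb_\beta(t),\qquad j_q\in\mathbb Z,\quad|j_q|\le2.$$

Suppose that some $j_q\neq0$. Let $q$ be the largest such index, with $q\in\mathcal Q_\beta$. The coefficient of $e^{\mathrm i\omega_\beta t}$ in $\xi$ has modulus at least
$$\ell^q\Big(c_0-\frac{2\bar\zeta}{\ell-1}\Big)\ge\frac{c_0}{2}.$$
Apply Lemma 2 to $\xi/(2\pi)$ with $M=L$. Since $L^{-\kappa}=\eta^3$, this term is negligible.

All $j_q$ vanish exactly when a term $q$ of $K_\alpha$ is multiplied by $p_qe^{\mathrm iL\ell^qb_\alpha}$ and by the $\iota_\beta$, $\beta\neq\alpha$. By (9), these terms add up to $f\varpi_\alpha\Gamma_\alpha$. ∎

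**Lemma 7.** *Let $\psi$ be absolutely continuous on $[0,T']$, where $T'\ge3h+1$. Suppose that $\dot\psi=O(Y)$ and that, for $t\ge h$,*
$$\dot\psi(t)=\eta^2a(z_0)+\sum_lb_l(t)\,U_l\big(z(t-h_l),\eta,\psi(t-h_l)\big)+O(\eta^3).\tag{14}$$
*If $(1+h)\eta$ is sufficiently small, then*
$$\psi(t)-\psi(0)\le C(1+h)Y-c_2\eta^2t,\qquad0\le t\le T'.$$

*Proof.* The probes contribute to (14) the amount
$$\sum_\alpha b_\alpha(t)\dot\Pi_\alpha(t-h_\alpha)=\dot X(t)-\sum_\alpha\dot b_\alpha(t)\Pi_\alpha(t-h_\alpha).$$
By Lemma 6 and (13), there is $r_1=O(\eta^3)$ such that $\vartheta_1=\psi-X-r_1$ satisfies, on $[h,T']$,
$$\dot\vartheta_1(t)=\sqrt\gamma\,\eta\operatorname{Re}\sum_\alpha b_\alpha(t)K_\alpha(t-h_\alpha)e^{\mathrm i\psi(t-h_\alpha)}+\eta^2a_1(t)+O(\eta^3).$$
Here $a_1(t)=a(z_0)-\gamma\,b(t)^Tb^0(z_0)$, so $\langle a_1\rangle=a-\gamma|b^0|^2$. In particular, $\dot\vartheta_1=O(\eta)$.

For $s\ge h$ we have $e^{\mathrm i\psi(s)}=e^{\mathrm i\vartheta_1(s)}e^{\mathrm iX(s)}+O(\eta^3)$. Apply Lemma 6 with $f(s)=b_\alpha(s+h_\alpha)e^{\mathrm i\vartheta_1(s)}$, and use (6) and (13). We obtain $r_2=O(\eta^3)$ such that $\vartheta=\vartheta_1-r_2$ satisfies, on $[2h,T']$,
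$$\dot\vartheta(t)=\eta\operatorname{Re}\sum_\alpha\sqrt\gamma\,\varpi_\alpha\,g_\alpha(t-h_\alpha)e^{\mathrm i\vartheta_1(t-h_\alpha)}+\eta^2a_1(t)+O(\eta^3).$$
Thus $\dot\vartheta=O(\eta)$. For $t\ge3h$ we may also replace $\vartheta_1$ by $\vartheta$ on the right.

Lemma 3 with $t_0=2h$, Lemma 4 and (8) now give
$$\vartheta(t)-\vartheta(2h)\le C(1+h)\eta-\big(2c_2-C(1+h)\eta\big)\eta^2(t-2h).$$
Finally, $|\psi-\vartheta|\le CL\le CY$, and $\psi$ changes by at most $ChY$ on $[0,2h]$. ∎

## V. Estimates for the Attraction Region and for the Solutions

### A. Time-Invariant Feedback

We return to the closed loop (1), (12). Let $T_R$ denote the value of $T$ at $\rho=R$.

**Lemma 8.** *There are $\Delta_0,c_3>0$, independent of the delays, with the following property. Let $0<R\le\Delta_0(1+h)^{-1/\sigma}$ and $\|\varphi\|_{\mathscr H}\le R$. Then $T_R\ge3h+1$ and $c_3R^\mu T_R\le1/4$. The solution exists on $[0,T_R]$ and satisfies*
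$$\|x(t)\|_\mu\le R\Big(1+\frac{c_3}{4}R^\mu T_R-c_3R^\mu t\Big),\qquad0\le t\le T_R.\tag{15}$$

*Proof.* Let $\eta,Y,T,\lambda$ denote the values at $\rho=R$. Each parameter is a power of $\rho$, so it changes by a bounded factor when $\rho$ ranges over $[R/4,2R]$. The number $(1+h)\eta\le\Delta_0^\sigma$ can be made as small as we wish. The first two claims follow from $T\ge\eta^{-3}$ and (11).

*Rough bounds.* As long as $\|x\|_\mu\le2R$, (10) and (12) give $|v|\le CRY/\lambda$. By (3) and $\mu\le1/(2d+2)$,
$$|F_y|+|F_w|\le CR^{2-2\mu d}\le CR^{1+2\mu}\le CR\eta^3/\lambda.$$
Consequently,
$$|w(t)|\le Re^{-c_wt}+CRY/\lambda.\tag{16}$$
Whenever $\rho\ge R/4$, (4) gives
$$|\dot\rho|/\rho+|\dot z-Sz|\le CY/\lambda.\tag{17}$$
Since $YT/\lambda\le\eta^3$, the solution cannot reach $\|x\|_\mu=2R$ on $[0,T]$. It therefore exists on this interval.

*The stable component.* By convexity, $e^{-c_wt}\le1-(1-e^{-c_w})t/T$ on $[0,T]$. Together with (11) and (16), this shows that $|w(t)|$ obeys the bound (15), for any fixed $c_3$, once $\Delta_0$ is small.

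*The critical component.* Let $\rho_0$ be the value of $\rho$ at time zero. If $\rho_0\le R/2$, then (17) gives $\rho\le3R/4$ on $[0,T]$, which is enough.

Suppose now that $\rho_0>R/2$, and let $z_0=z(0)$. By (17), on $[0,T]$,
$$\rho(t)=\rho_0\big(1+O(YT/\lambda)\big),\qquad z(t)=e^{St}z_0+O(YT/\lambda),\qquad\dot\psi=O(Y).$$
Multiply the first equation in (4) by $\lambda(\rho(t))$. For $t\ge h$ we obtain
$$\dot\psi(t)=\rho(t)^{2\sigma}a(z(t))+\frac{\lambda(\rho(t))}{\rho(t)}\sum_lb_l(z(t))\,k_l(x(t-h_l))+O(\eta^3).$$
Substitute (12). At each of the times $s=t$ and $s=t-h_l$, replace $\rho(s)$ by $\rho_0$ and $z(s)$ by $e^{Ss}z_0$, but leave the argument $\psi(t-h_l)$ of $U$ unchanged. By (10) and (11), the error is $O(Y\cdot YT/\lambda)=O(\eta^3)$.

Thus $\psi$ satisfies (14) with the constant parameter $\rho_0^\sigma$. We apply Lemma 7 and use the fact that $d\rho/d\psi$ lies between $cR/\lambda$ and $CR/\lambda$. This gives
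$$\rho(t)\le R\big(1+C(1+h)Y/\lambda-c_3R^\mu t\big)$$
with some $c_3>0$. By (11), $C(1+h)Y/\lambda=C(1+h)\eta R^\mu T$. This is at most $c_3R^\mu T/4$ for small $\Delta_0$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\mu\le\mu_0$. For the $C^1$ feedback (12), there are $\Delta_0,\sigma,\hat c>0$, independent of the delays, such that the following holds for all constant $h_1,\dots,h_m\ge0$. If*
$$\|\varphi\|_{\mathscr H}\le\Delta_0(1+h)^{-1/\sigma},$$
*then the solution exists for all $t\ge0$, and*
$$\|x(t)\|_\mu\le\frac{2\|\varphi\|_{\mathscr H}}{\big(1+\hat c\,\|\varphi\|_{\mathscr H}^\mu\,t\big)^{1/\mu}}.\tag{18}$$
*In particular, the trivial solution is locally asymptotically stable for all constant delays.*

*Proof.* Assume $\varphi\neq0$. Put $R_0=\|\varphi\|_{\mathscr H}$, $t_0=0$, and
$$t_{j+1}=t_j+T_{R_j},\qquad R_{j+1}=R_j\Big(1-\frac{c_3}{4}R_j^\mu T_{R_j}\Big).$$
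Since $T_{R_j}-h\ge T_{R_j}/2$, Lemma 8 gives $\|x_{t_j}\|_{\mathscr H}\le R_j$ by induction. It also gives $\|x(t)\|_\mu\le2R_{j+1}$ on $[t_j,t_{j+1}]$.

Put $\hat c=\mu c_3/4$. The inequality $(1-s)^{-\mu}\ge1+\mu s$ yields $R_{j+1}^{-\mu}\ge R_j^{-\mu}+\hat c\,T_{R_j}$. Hence $R_{j+1}^{-\mu}\ge R_0^{-\mu}+\hat c\,t_{j+1}$. Since $t_j\to\infty$, estimate (18) follows. ∎

### B. Necessity of the Spectral Condition

The converse follows from a standard invariant cone argument.

**Lemma 9.** *Let Assumption 1 hold, and let $A$ have an eigenvalue with positive real part. Suppose that $u=k(t,x)$ is piecewise continuous in $t$ and Lipschitz in $x$ near the origin, uniformly in $t$, with $k(t,0)=0$. Then the trivial solution is unstable whenever $h_1=\dots=h_m=h$ is large enough.*

*Proof.* Choose coordinates $x=(x^+,x^-)$ and $\varkappa>0$ such that $A=\operatorname{diag}(A^+,A^-)$ and
$$(x^+)^TA^+x^+\ge4\varkappa|x^+|^2,\qquad(x^-)^TA^-x^-\le\varkappa|x^-|^2 .$$
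Take $\varphi(\tau)=e^{2\varkappa\tau}(x_0^+,0)$ with $x_0^+\neq0$. We claim that, as long as $|x|\le\epsilon$, we have $|x^-|\le|x^+|$ and $e^{-2\varkappa t}|x^+(t)|$ is nondecreasing.

If these properties hold on $[-h,t]$, then
$$|\dot x(t)-Ax(t)|\le C\big(|x(t-h)|+|x(t)|^2\big)\le C(e^{-2\varkappa h}+\epsilon)|x^+(t)|,$$
where $C$ depends on the Lipschitz constant of $k$. For large $h$ and small $\epsilon$, the right side is less than $\varkappa|x^+(t)|$. By continuity, $|\dot x-Ax|\le\varkappa|x^+|$ also holds slightly beyond $t$. There we have
$$\tfrac d{dt}|x^+|\ge3\varkappa|x^+|,\qquad\tfrac d{dt}|x^-|\le\varkappa(|x^-|+|x^+|),$$
so both properties persist. The solution therefore leaves the ball of radius $\epsilon$, however small $x_0^+$ is. ∎

Theorem 1 and Lemma 9 together give the characterization.

**Theorem 2.** *Under Assumption 1, the following statements are equivalent.*

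1. *The matrix $A$ has no eigenvalue with positive real part.*
2. *There is a locally Lipschitz feedback $u=k(x)$, $k(0)=0$, for which the trivial solution of (1) is locally asymptotically stable for all constant delays $h_1,\dots,h_m\ge0$.*
3. *There is such a feedback of class $C^1$.*

### C. Global Stabilization of Linear Plants

Put $t_j=2^{2^j}$ for $j\ge0$. Let $\Lambda(t)=t_j^{4n}$ on $[t_j,t_{j+1})$, and $\Lambda(t)=1$ for $t<2$. With $k$ given by (12), consider the memoryless feedback
$$u(t)=\Lambda(t)\,k\big(x(t)/\Lambda(t)\big).\tag{19}$$
It is globally Lipschitz in $x$, uniformly in $t$. Stability below refers to the initial time zero.

**Theorem 3.** *Let $F(x,v)=Ax+Bv$ satisfy Assumptions 1 and 2, and let $p>0$. If $\mu$ is small enough, then for all constant delays the trivial solution of (1), (19) is globally asymptotically stable, and every solution satisfies $|x(t)|=O(t^{-p})$ as $t\to\infty$. The implied constant is uniform over bounded sets of delays and initial functions.*

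*Proof.* In this proof the constants may depend on bounds for $h$ and $\max|\varphi|$. Since $|u|\le C|x|$, Gronwall's inequality gives
$$\max|x_{t+\tau}|\le e^{C\tau}\max|x_t|,\qquad t,\tau\ge0.\tag{20}$$

The function $k$ is bounded, so $|u|\le Ct_j^{2n}$ before time $t_j$. Also, $|e^{At}|\le C(1+t)^{n-1}$. Hence $|x|\le Ct_j^{3n}$ up to time $t_j$, and by (20) up to time $t_j+h$.

On $[t_j+h,t_{j+1}]$, the function $\tilde x=x/t_j^{4n}$ solves the time-invariant closed loop (1), (12). By (3), the norm $R_j=\|\tilde x_{t_j+h}\|_{\mathscr H}$ of its initial segment is at most $Ct_j^{-n}$. Thus Theorem 1 applies for all large $j$ and gives
$$\|\tilde x(t)\|_\mu\le2\min\big\{R_j,\ (\hat c\,(t-t_j-h))^{-1/\mu}\big\}.\tag{21}$$

By (3), $|\tilde x|\le C\|\tilde x\|_\mu^{1/2}$. Use the second bound in (21) on $[t_{j+1}-h,t_{j+1}]$, and then (20). Since $\Lambda$ is nondecreasing, we get $R_{j+1}\le Ct_{j+1}^{-1/(2\mu)}$.

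For large $j$, now use the bound $2R_j$ when $t\le2t_j$, and the second bound in (21) when $t\ge2t_j$. We obtain $\|\tilde x(t)\|_\mu\le Ct^{-1/(2\mu)}$ on $[t_j,t_{j+1}]$. Therefore
$$|x(t)|\le Ct^{4n-1/(4\mu)},$$
and the exponent is at most $-p$ for small $\mu$. Lyapunov stability follows from this uniform decay and from (20) on a finite initial interval. ∎

By Lemma 9, Assumption 2 is again necessary within the class of feedbacks that are Lipschitz uniformly in $t$.

**Remark.** Constant delays cannot be replaced by arbitrary bounded time-varying ones. Let a linear plant have an eigenvalue $\mathrm i\omega$ with $\omega>0$, and give every input the sawtooth delay $t\bmod 2\pi/\omega$. The input is then constant over each period. Whatever the controller, the corresponding modal coordinate returns to its initial value at the end of every period. This is the classical effect of pathological sampling. For such delays, oscillatory modes must indeed be excluded, as suggested in [10].

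## VI. Illustrative Example

Consider the harmonic oscillator
$$\dot x_1(t)=x_2(t),\qquad\dot x_2(t)=-x_1(t)+u(t-h).$$
No linear feedback $u=-k_1x_1-k_2x_2$ stabilizes it for all delays. Indeed, the equation $\omega^2-1=|k_1+\mathrm ik_2\omega|$ has a solution $\omega\ge1$. For a suitable $h$, the number $\mathrm i\omega$ is then a characteristic root.

In our construction, $N=0$ and $P=D=I$. Writing $x=\rho(\sin\theta,\cos\theta)$, we have $a=0$, $b=\cos\theta$ and $\zeta_1=e^{\mathrm i\theta}/2$. Since $|\zeta_1|$ is constant, we may take $\chi_1=1$ and $\delta=0$. With $n_1=25$, the gain (5) is
$$\Gamma_1(\theta,\theta')=5\cos(2\theta-\theta')\sum_{j=1}^4\sqrt{j(5-j)}\,\big(e^{25\mathrm ij\theta}+e^{25\mathrm ij\theta'}\big).$$

In the proof of Lemma 4 we now have $f=\cos^2\theta$, and
$$\langle f(t)f(t-h)\rangle=\tfrac14+\tfrac18\cos2h\ge\tfrac18.$$
Formula (7) gives, for every $h\ge0$,
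$$Q(g_1,h)\ge\frac5{16}-\sum_{j=1}^4\frac{25j(5-j)}{625j^2-4}>\frac1{20}.$$
Hence $\gamma=1$ is admissible in (8).

For each $\mu\in(0,1/2]$, we thus obtain one $C^1$ function $k(x_1,x_2)$ that locally stabilizes the oscillator for every constant delay. Estimate (18) holds in the Euclidean norm. The same function works for the undamped pendulum $\ddot x_1+\sin x_1=u(t-h)$, which has the same linearization.

## VII. Conclusion

For $C^2$ plants with stabilizable linearization, exponential instability is the only obstruction to local stabilization for all constant input delays by one memoryless Lipschitz feedback. The estimates known for weighted homogeneous delay systems can be achieved in the presence of arbitrary undamped modes. The feedback relies on exact knowledge of $A$ and $B$, and the guaranteed attraction region is very small. We make no claim of robustness to noise or to actuator dynamics. Whether a memoryless feedback of class $C^2$ can always achieve the same result is left open.
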